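# The splittable pickup and delivery problem with reloads and limited storage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheap solutions of the splittable pickup and delivery problem with reloads may pile up large stocks at intermediate stops. We ask how much the optimal cost can increase when these stocks are limited. Goods are arbitrarily divisible and there is no completion time limit. For symmetric metric costs on $n$ stops, we show that the increase is a factor $O(\log n)$ as soon as every stop can hold the larger of the volume it sends and the volume it receives. A deterministic polynomial-time algorithm finds a one-vehicle solution within this factor of the optimum with unlimited storage. For fleets of bounded size the factor is best possible, even if the storage is multiplied by any constant. With asymmetric costs and one vehicle, the factor can be $\Omega(\sqrt n)$.

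**Keywords:** Transportation problem; reloads; storage capacity; approximation algorithm; entropy.

## 1 Introduction

Carriers save distance by consolidating goods: small shipments are brought together, sorted, and sent on in full vehicles. Consolidation takes room, since the goods must wait somewhere between two legs. This paper studies how much of the saving survives when no room is provided for this purpose.

We work with the *Splittable Pickup and Delivery Problem with Reloads* (SPDPR) of Kerivin et al. (2008). Identical vehicles, based at one depot, must carry given volumes between pairs of stops at minimum travel cost. A demand may be divided freely, and each part may be set down and collected again any number of times. At the end of their Section 3, Kerivin et al. observe that their models can accommodate a limit $e_u$ on the load waiting at each stop $u$. They do not examine the effect of these limits on the optimum, and we know of no later worst-case analysis of it.

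An example shows what is at stake. Take $n$ stops at unit distance from each other. Each stop has one vehicle load, to be shared equally among the other stops. A vehicle can gather everything at one stop and distribute it from there, at a cost of at most $4n$. That stop then holds $n$ loads, although it sends and receives only one. If each stop can hold just one load, all stops are full at the outset, and goods can be set down only where other goods have been taken away.

In general, let $m_u$ be the larger of the total volume that stop $u$ sends and the total volume that it receives. This is the least room in which $u$ can keep its initial stock and its final stock. With no completion time limit, we prove the following.

- For symmetric metric costs and any limits $e\ge m$, the optimal cost increases by a factor $O(\log n)$. A one-vehicle solution achieving this can be found in polynomial time (Theorem 1).
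- With $f$ vehicles and limits $e=sm$, $s\geq 1$, the factor can be $\Omega(\log n/\log(s+f))$, already in the example above (Proposition 2). The worst case is thus $\Theta(\log n)$ for fixed $s$ and $f$.
- For asymmetric costs and one vehicle, the factor can be $\Omega(\sqrt n)$, however large $s$ is (Proposition 3).

Several earlier works are related to these results.

Charikar and Raghavachari (1998) studied the preemptive dial-a-ride problem, which is the one-vehicle SPDPR with indivisible unit objects. Combined with the tree embedding of Fakcharoenphol et al. (2004), their algorithm has ratio $O(\log n)$. This is still the ratio reported by Zhao and Xiao (2026), and Gørtz (2006) gave evidence that no constant ratio is possible. The algorithm gathers objects at the inner nodes of a tree and puts no bound on the stock there. For divisible goods, Theorem 1 obtains the same ratio, against the same lower bounds, with no storage beyond $m$.

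Other restrictions on reloads have been analysed. Gupta et al. (2010) showed that allowing only one reload per object loses a factor $O(\log^2 n)$, and Krumke et al. (2006) considered a budget on reloading for one vehicle on a tree. Neither restriction bounds the stock at a stop. Forbidding reloads keeps goods out of intermediate stops, but can lose a factor $\Omega(n^{1/3})$ (Charikar and Raghavachari, 1998).

Floyd (1972) and Aggarwal and Vitter (1988) determined how many page transfers are needed to permute records through a small memory. Pages correspond to stops and the memory to the vehicle, but all transfers have the same cost. Our Proposition 2 adapts their potential argument. The main difficulty for us is the upper bound, where the metric is arbitrary and the cost must be compared with the distance that the goods have to travel.

Our proof borrows several ideas. The entropy of a product of averaging matrices was used as a potential by Khandekar et al. (2007) for the cut-matching game, and entropy was used by Benjamini et al. (2015) to compare random walks from neighbouring points. We choose the matrices greedily by increasing length, as edges are chosen for the spanner of Althöfer et al. (1993). Borrowing occupied space and restoring it afterwards is the principle of catalytic computation (Buhrman et al., 2014). We also use products of transpositions along a tree (Dénes, 1959) and shifted dyadic intervals (Arora, 1998).

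Section 2 states the main theorem and proves the two lower bounds. Section 3 reduces the problem to four families of pairwise swaps. Section 4 shows how to perform one such family in full stops, and Section 5 assembles the algorithm.

We end this section with some notation. For a vector $w$ and an index set $U$, let $w(U)=\sum_{a\in U}w_a$. For probability vectors on $N$ points, $\mathrm{Ent}(p)=-\sum_z p_z\ln p_z\in[0,\ln N]$ is the entropy, $\mathrm{KL}$ is the relative entropy, and $\mathrm{TV}(p,p')=1-\sum_z\min(p_z,p'_z)$. We use two standard facts (Cover and Thomas, 2006). First, a convex combination $\bar p=\sum_i\alpha_ip^i$ satisfies

$$0\le \mathrm{Ent}(\bar p)-\sum_i\alpha_i\mathrm{Ent}(p^i)=\sum_i\alpha_i\mathrm{KL}(p^i\|\bar p)\le \mathrm{Ent}(\alpha).\tag{1}$$

Second, $\mathrm{KL}(p\|p')\ge2\,\mathrm{TV}(p,p')^2$ (Pinsker's inequality).

## 2 Cost of the storage limits

### 2.1 Model and main result

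The network is a complete directed graph on a depot $v_0$ and a set $V$ of $n$ stops. The costs $c_{uv}$ are positive rationals satisfying the triangle inequalities, and the travel times $l_{uv}$ are positive integers. A demand $p$ has an origin $o^p\in V$, a different destination $d^p\in V$, and a rational volume $q^p$. There are $f\ge1$ vehicles of capacity $B$. We divide all volumes by $B$, so that $B=1$.

Solutions are described in the space-time graph of Kerivin et al. (2008). It has a vertex $u_t$ for each stop $u$ and each $t\in\{0,\dots,T\}$, free *waiting arcs* $(u_t,u_{t+1})$, and *travel arcs* $(u_t,v_{t+l_{uv}})$ of cost $c_{uv}$. Each vehicle used drives empty from the depot to a vertex of time $0$, follows a path, and returns empty from a vertex of time $T$. The two depot trips are also paid. Demand $p$ is a flow $x^p$ of value $q^p$ from $o^p_0$ to $d^p_T$. If $y_a$ vehicles use a travel arc $a$, then $\sum_px^p_a\le y_a$. The storage limits are

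$$\sum_p x^p_{(u_t,u_{t+1})}\le e_u\qquad\forall u\in V,\ 0\le t<T.$$

They count all waiting goods, including those not yet collected and those already delivered. The horizon $T$ may be chosen freely. We write $\mathrm{OPT}_f(e)$ for the minimum cost, and $\mathrm{OPT}_f(\infty)$ when there are no limits.

Let $\mathrm{out}(u)$ and $\mathrm{in}(u)$ be the total volumes with origin $u$ and with destination $u$, so that $m_u=\max\{\mathrm{out}(u),\mathrm{in}(u)\}$. Set

$$Q=\sum_pq^p,\qquad \Phi=\sum_pq^pc_{o^pd^p}.$$

Let $\tau$ be the cost of a cheapest tour through the depot and all stops with $m_u>0$. The vehicle routes together form a closed walk through these vertices, and each vehicle carries at most one unit. This gives the usual bounds $\mathrm{OPT}_f(\infty)\ge\max\{\tau,\Phi\}$ for every $f$.

**Theorem 1** *Suppose that the costs are symmetric. A deterministic polynomial-time algorithm finds a one-vehicle solution in which the waiting load at each stop $u$ never exceeds $m_u$, and whose cost is*

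$$O\big((\tau+\Phi)\log(2+\min\{n,Q\})\big).$$

*In particular, for all $f\ge1$ and all $e\ge m$, we have $\mathrm{OPT}_f(e)\le O(\log n)\,\mathrm{OPT}_f(\infty)$, and the algorithm is an $O(\log n)$-approximation for the problem with limits $e$.*

The output is a route with its loading operations. As volumes are written in binary, a lap that is repeated identically is listed once, with its multiplicity. The proof occupies Sections 3 to 5.

### 2.2 A logarithmic lower bound

**Proposition 2** *Let $n\ge2$, let all costs be $1$, and let there be a demand of volume $1/(n-1)$ for each ordered pair of distinct stops. Then $m_u=1$ for all $u$, and $\mathrm{OPT}_1(\infty)\le4n$. If $e_u\le s$ for all $u$, then*

$$\mathrm{OPT}_f(e)\ge\frac{n\ln(n-1)}{2+\ln(s+f)}.$$

**Proof:** Gathering all goods at one stop and then distributing them costs $2+4(n-1)$.

For the lower bound, describe a load by the vector $x$ of its volumes by destination. Let $|x|$ be its total volume, and let $E(x)=|x|\,\mathrm{Ent}(x/|x|)$, with $E(0)=0$. By (1), if $x=\sum_ix^i$, then

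$$\sum_iE(x^i)\le E(x)\le\sum_iE(x^i)+\sum_i|x^i|\ln\frac{|x|}{|x^i|}.$$

Consider a vertex $u_t$ with $t<T$. Let $x$ be the total load passing through it and $x_a$ the load on an arc $a$. The sum of $E$ over the incoming loads (the initial stock if $t=0$) exceeds the sum over the outgoing loads by at most

$$\sum_{a\text{ leaving }u_t}|x_a|\ln\frac{|x|}{|x_a|}.$$

At most $f$ vehicles leave $u_t$, so $|x|\le s+f$. A loaded travel arc $a$ therefore contributes at most

$$|x_a|\ln(s+f)+|x_a|\ln(1/|x_a|)\le y_a(\ln(s+f)+1).$$

The waiting arc $a$ contributes at most $|x|-|x_a|$, which is at most the number of vehicles leaving $u_t$ by travel arcs.

All loads entering a vertex of time $T$ have a single destination, so they have $E=0$. The initial stocks have total $E$ equal to $n\ln(n-1)$. Summing over all vertices shows that this is at most $2+\ln(s+f)$ times the number of vehicle moves. □

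Thus a constant ratio on this instance requires $s+f\ge n^{\Omega(1)}$.

### 2.3 Asymmetric costs

**Proposition 3** *For each $k\ge2$, there is an instance with asymmetric costs and $n=k^2+k$ stops such that $\mathrm{OPT}_1(sm)\ge(k/8)\,\mathrm{OPT}_1(\infty)$ for every $s\ge1$.*

**Proof:** For $i\in\mathbb Z_k$, take a set $X_i$ of $k$ stops and one further stop $h_i$. Draw arcs of length $1$ from each stop of $X_i$ to $h_i$, and from $h_i$ to each stop of $X_{i+1}$. The depot has the same neighbours as $h_0$. Let $c$ be the shortest-path distance. There is a demand of volume $1/k$ from each stop of $X_i$ to each stop of $X_{i+1}$. The total volume is $k^2$, and $m_{h_i}=0$.

A lap around the network costs $2k$. Without limits, $k$ laps bring the goods of every $X_i$ to $h_i$, and $k$ more laps deliver them. Hence $\mathrm{OPT}_1(\infty)\le4k^2$.

Now consider a one-vehicle solution in which nothing waits at the stops $h_i$, and decompose its flows into paths. Each path has cost $2$ modulo $2k$. If at least half of the volume uses paths of cost greater than $2$, the solution costs at least $(k^2/2)\cdot2k$.

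Otherwise, at least half of the volume uses paths of cost $2$. Such a path is either one move $u\to v$ of the vehicle, or two consecutive moves $u\to h_i\to v$. Each move therefore begins such paths for at most one demand, whose volume is $1/k$. So there are at least $k^3/2$ moves. In both cases the cost is at least $k^3/2$. □

## 3 Reduction to pairings

From now on the costs are symmetric and there is one vehicle. We discard the stops with $m_u=0$. By doubling a minimum spanning tree, we compute a tour $H$ through the depot and the remaining stops with $c(H)\le2\tau$. Note that $c_{uv}\le c(H)$ for all $u,v$.

### 3.1 Cycles and bays

We first fill the unused room with dummy goods. View the volumes as arc weights, and decompose them into cycles and into paths from stops with $\mathrm{out}>\mathrm{in}$ to stops with $\mathrm{in}>\mathrm{out}$. For each path, add a dummy demand of the same weight from its last stop to its first. Every stop $u$ now sends and receives exactly $m_u$. By symmetry and the triangle inequalities, $\Phi$ at most doubles. Dummy goods are handled like real ones and are deleted at the end.

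The volumes now form a circulation. Decompose it into at most $n^2$ simple cycles $C$ with weights $\theta_C$, so that

$$\sum_C\theta_C\,c(C)\le2\Phi.$$

The integer parts of these weights are easy to deliver. In one lap of $C$, the vehicle takes one unit at the first stop. At each following stop it replaces its load by a unit bound for the next stop, and it finally unloads at the first stop. No stop is overfilled. Making $\lfloor\theta_C\rfloor$ laps of each cycle during one traversal of $H$ costs at most $c(H)+2\Phi$. The goods so delivered are never touched again.

We replace each $\theta_C$ by its fractional part and drop the cycles of weight zero. A *bay* is a portion of the room at one stop, and its *size* is its volume. A remaining cycle $C=(u_1,\dots,u_k)$ occupies one bay of size $\theta_C$ at each of its stops. The task is to *shift* every cycle, that is, to move the content of its $r$-th bay to its $(r+1)$-th bay, cyclically. The total size $R$ of all bays satisfies

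$$R\le\min\{n^3,\,2Q\}.\tag{2}$$

### 3.2 Exchanges

An *exchange* removes goods of total volume at most $1$ from some stops and redistributes them among these stops, so that each stop gets back as much volume as it gave. It comes with a closed walk through these stops that avoids the depot. The cost of the exchange is the cost of this walk. Undoing an exchange is again an exchange of the same cost.

Consecutive exchanges may take place far apart. The next proposition shows that this costs little.

**Proposition 4** *The effect of a sequence of exchanges of total cost $\Gamma$ can be obtained by a vehicle route of cost at most $c(H)+3\Gamma$, during which no stop is overfilled.*

**Proof:** Number the exchanges in order. If $u$ lies on the walk of exchange $j$, the *predecessor of $j$ at $u$* is the last earlier exchange whose walk contains $u$, if there is one.

To *treat* exchange $j$ from a stop of its walk, the empty vehicle makes three laps of this walk. During the first lap, whenever it is at a stop where the predecessor of $j$ has not been performed, it treats that predecessor recursively from this stop. This brings it back, empty, to the same stop. In the second lap it collects the goods of exchange $j$, and in the third it deposits them.

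Indices decrease along nested calls, so no exchange is treated twice. Every exchange is performed after its predecessors. Hence exchanges that share a stop keep their order, and the effect is that of the given sequence.

The vehicle follows $H$. At each stop, it treats the last exchange whose walk contains that stop, unless this exchange has already been performed. All exchanges are then performed. □

### 3.3 Decomposition into four pairings

A *pairing* is a set of disjoint pairs of bays, the two bays of each pair having the same size. To *execute* it is to swap the contents of the two bays of every pair. The *length* of a pair is the cost between its two stops. For $\lambda\in\mathbb R_+^V$, a pairing is *$\lambda$-bounded* if, for every stop $u$ and every $\rho>0$, the bays at $u$ that belong to pairs of length greater than $\rho$ have total size at most $\lambda_u/\rho$.

Any cyclic shift is a product of two pairings, but their pairs may be much longer than the arcs of the cycle. With four pairings we can control the lengths.

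**Proposition 5** *After the bays are subdivided into polynomially many smaller ones, all cycles can be shifted by executing four pairings in succession. These pairings are $\lambda$-bounded for a vector $\lambda$ with $\lambda(V)\le72\,(2\Phi+c(H))$. They and $\lambda$ can be computed in polynomial time.*

**Proof:** Let $\eta=c(H)/n^3$, and fix a cycle $C=(u_1,\dots,u_k)$. For $1\le r<k$, set $\delta_r=\lceil c_{u_ru_{r+1}}/\eta\rceil\in\{1,\dots,n^3\}$. For $1\le r\le k$, set $\xi_r=\delta_1+\dots+\delta_{r-1}$. Then $c_{u_ru_{r'}}\le\eta|\xi_r-\xi_{r'}|$. Let $L$ be the least power of two greater than $\xi_k$, so that $L\le2\xi_k\le2n^4$.

Divide $C$ into $L$ copies of weight $\theta_C/L$, indexed by $z\in\{0,\dots,L-1\}$. In copy $z$, represent the $r$-th bay by the point $\xi_r+z\in[0,2L)$.

*Construction.* For each copy we build a tree on $\{1,\dots,k\}$ recursively. A call receives an interval $I$, a nonempty set $X$ of consecutive indices whose points lie in $I$, and a side, left or right. The first call has $I=[0,2L)$, $X=\{1,\dots,k\}$ and side left.

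The call selects as its root $\min X$ if the side is left, and $\max X$ if it is right. It divides the other indices into two parts, according to the half of $I$ that contains their points. It recurses on each nonempty part, with that half and the opposite side. It then joins its root to the roots of the parts. The edges to the first and second part get colours 1 and 2 if the side is left, and colours 3 and 4 if it is right.

The points are distinct integers, so the recursion stops at the latest on intervals of length $1$. As the sides alternate, each colour class is a matching. The $i$-th pairing consists of the edges of colour $i$, over all copies of all cycles.

*Correctness.* We show by induction that the swaps of a subtree on $X=\{a,\dots,b\}$, done in the order of their colours, shift $X$ cyclically. This is clear if $a=b$. Suppose that both parts are nonempty.

If the side is left, the parts are $\{a+1,\dots,d\}$ and $\{d+1,\dots,b\}$, with roots $d$ and $b$. Inside their subtrees, these roots meet only colours 3 and 4. We may therefore do the swaps $(a,d)$ and $(a,b)$ before all others. They send the contents of $a,d,b$ to $d,b,a$, respectively. The two subtrees then take the contents now at $d$ and $b$ to $a+1$ and $d+1$, and advance the other contents of the parts by one.

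If the side is right, the parts are $\{a,\dots,d\}$ and $\{d+1,\dots,b-1\}$, with roots $a$ and $d+1$. We may do the swaps $(b,a)$ and $(b,d+1)$ after all others. The subtrees leave the content of $d$ at $a$, and that of $b-1$ at $d+1$. The two last swaps bring the contents of $b,d,b-1$ to $a,d+1,b$, as required.

If there is only one part, the single swap $(a,b)$ likewise comes first for side left and last for side right, and completes the shift.

*Lengths.* Let $I_r$ be the interval of the call whose root is $r$. Every pair containing $r$ has length less than $2\eta|I_r|$. Set $\delta_0=\delta_k=2L$ and

$$\beta_r=\sum_{j=0}^{r-1}2^{-j}\delta_{r-j-1}+\sum_{j=0}^{k-r}2^{-j}\delta_{r+j}.$$

We claim that, for every power of two $h\ge1$, the fraction of copies with $|I_r|\ge h$ is at most $\beta_r/h$.

Suppose that $r$ is a left root and $|I_r|\ge h$. If the point of $r-1$ lies in $I_r$, then $r-1$ was selected by an ancestor call. That call still contained $r$, so $r-1$ is a left root, and $|I_{r-1}|\ge2|I_r|$. Repeating this argument gives a $j\ge0$ such that $|I_{r-j}|\ge2^jh$ and one of the following holds.

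- We have $r-j=1$, and hence $2^jh\le2L=\delta_0$.
- The point of $r-j-1$ lies outside $I_{r-j}$. Then $(\xi_{r-j-1}+z,\ \xi_{r-j}+z]$ contains the left end of $I_{r-j}$, which is a multiple of $2^jh$.

For fixed $j$, the relevant event occurs in a fraction at most $\delta_{r-j-1}/(2^jh)$ of the copies. For the second event, this is because $z$ is uniform modulo $2^jh$ when $2^jh\le L$, and the event is impossible when $2^jh\ge2L$. Summing over $j$ gives the first sum in $\beta_r$. Right roots give the second sum in the same way, which proves the claim.

It follows that the $r$-th bay is in a pair of length greater than $\rho$ in a fraction at most $2\eta\beta_r/\rho$ of the copies. We may thus take $\lambda_u$ to be the sum of $2\eta\,\theta_C\beta_r$ over all $C$ and $r$ with $u_r=u$. Finally,

$$\sum_r\beta_r\le4(\xi_k+4L)\le36\,\xi_k,\qquad \eta\,\xi_k\le c(C)+k\eta.$$

Hence $\lambda(V)\le72(2\Phi+R\eta)$, and $R\eta\le c(H)$ by (2). □

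## 4 Execution of a pairing

This section proves the following statement.

**Proposition 6** *Consider a $\lambda$-bounded pairing, where the bays have total size $R$, and let $\Lambda=\lambda(V)+c(H)$. The pairing can be executed by a sequence of exchanges of total cost $O(\Lambda\log(2+R))$.*

If $R\le1$, one exchange along $H$ suffices, so we assume that $R>1$. The idea is to spread the contents of two paired bays over the network until they are distributed identically. We then interchange them on the spot and undo the spreading. The last step also returns all the goods that were pushed aside.

### 4.1 Blocks and weights

Let $N=\lceil R\rceil\ge2$ and $\gamma=R/N\in(1/2,1]$. Lay out the room occupied by the bays on a line, stop after stop in the order of $H$. Cut it into *blocks* $1,\dots,N$ of size $\gamma$. A block may cover several stops, and a stop may meet several blocks.

Let $\varphi_{ua}$ be the fraction of the room laid out for $u$ that falls in block $a$. Subdivide each pair with stops $u,v$ in the proportions $\varphi_{ua}\varphi_{vb}$, and assign the two bays of the resulting piece to blocks $a$ and $b$. Divide unpaired bays in the proportions $\varphi_{ua}$. Set $\lambda_a=\sum_u\varphi_{ua}\lambda_u$. The bays of block $a$ in pairs of length greater than $\rho$ then have total size at most $\lambda_a/\rho$.

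Let $\ell_a$ be the cost of the portion of $H$ from the first stop of block $a$ to the first stop of block $a+1$, or to the last stop of block $N$ if $a=N$. This portion contains all stops of block $a$, and $\sum_a\ell_a\le c(H)$. Let $S_{ab}$ be the total size of the bays of block $a$ whose partner is in block $b$. The matrix $S$ is symmetric, with row sums at most $1$.

Define weights $w_1,\dots,w_N$ by

$$w_a=\lambda_a+\ell_a+\frac\Lambda N+\frac14\Big(w_{a-1}+w_{a+1}+\sum_bS_{ab}w_b\Big),\qquad w_0=w_{N+1}=0.\tag{3}$$

The matrix applied to $w$ on the right is nonnegative, with row and column sums at most $3/4$. So (3) has a unique solution, and this solution is positive. Summing (3) shows that $W=\sum_aw_a$ satisfies $\Lambda\le W\le8\Lambda$.

The *scale* of a pair with stops $u,v$ and blocks $a,b$ is the least number $\rho\in\{2^i:i\in\mathbb Z\}$ with $\rho\ge\max\{c_{uv},w_a,w_b\}$. All scales lie in $[\Lambda/N,2W)$, so at most $\log_2N+5$ scales occur. In what follows, $\rho$ ranges over these scales. A block $a$ is *$\rho$-light* if $w_a\le\rho$.

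**Proposition 7** *For every scale $\rho$, the following hold.*

*(i) The bays of block $a$ in pairs of scale $\rho$ have total size at most $8w_a/\rho$, and there are none unless $a$ is $\rho$-light.*

*(ii) The $\rho$-light blocks can be partitioned into groups of consecutive blocks, each of weight between $\rho/4$ and $2\rho$.*

**Proof:** (i) The last assertion follows from the definition of the scale. If $w_a>\rho/2$, the size is at most $\gamma\le1<2w_a/\rho$. Otherwise, each pair concerned has length greater than $\rho/2$, or has its other bay in a block of weight greater than $\rho/2$. The size is then at most

$$\frac2\rho\Big(\lambda_a+\sum_bS_{ab}w_b\Big)\le\frac{8w_a}\rho.$$

(ii) Consider a maximal run of consecutive $\rho$-light blocks. If it contains all blocks, its weight is $W>\rho/2$. Otherwise one of its blocks is adjacent to a block of weight greater than $\rho$, and so has weight greater than $\rho/4$ by (3). Scan the run, closing a group as soon as its weight reaches $\rho/4$, and add any remainder to the last group. □

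### 4.2 Averaging matrices

For a set $U$ of blocks, let $A_U$ be the stochastic $N\times N$ matrix with entries $w_b/w(U)$ for $a,b\in U$, and which agrees with the identity in all rows outside $U$. Multiplying a matrix on the left by $A_U$ replaces each of its rows in $U$ by the $w$-weighted mean of these rows.

Start with the identity matrix $M$ and process the scales in increasing order. For scale $\rho$, use the groups of Proposition 7 and do the following.

1. For each group $U$, replace $M$ by $A_UM$.
2. While some pair of scale $\rho$ has blocks $a,b$ whose rows satisfy $\mathrm{TV}(M_a,M_b)>1/2$, replace $M$ by $A_UM$, where $U$ is the union of the groups of $a$ and $b$.

Let $U_1,U_2,\dots$ be the sets used, let $\rho_1\le\rho_2\le\cdots$ be the scales at which they are used, and let $M^j=A_{U_j}\cdots A_{U_1}$. The blocks of $U_j$ are $\rho_j$-light, and $w(U_j)\le4\rho_j$.

The stops of a group lie on a path of cost at most its weight, because $\ell_a\le w_a$. In Step 2, the two paths are joined by the chosen pair, whose length is at most $\rho_j$. The stops of $U_j$ therefore lie on a closed walk of cost at most $10\rho_j$.

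**Proposition 8** *The procedure stops after $J=O(N\log N)$ multiplications, and $\sum_{j=1}^J\rho_j=O(\Lambda\log N)$.*

**Proof:** Each group of scale $\rho$ has weight at least $\rho/4$. So Step 1 contributes at most $4W$ to the sum for each scale.

For Step 2, consider the potential

$$\Psi=\sum_aw_a\,\mathrm{Ent}(M_a)\in[0,W\ln N].$$

By (1), no multiplication decreases $\Psi$. Throughout Step 2, all rows in one group are equal. An iteration therefore involves two different groups $U'$ and $U''$, with common rows $p'$ and $p''$. If $\bar p$ is their weighted mean, then (1) and Pinsker's inequality show that $\Psi$ increases by

$$
\begin{aligned}
w(U')\,\mathrm{KL}(p'\|\bar p)+w(U'')\,\mathrm{KL}(p''\|\bar p)
&\ge\frac\rho2\big(\mathrm{TV}(p',\bar p)^2+\mathrm{TV}(p'',\bar p)^2\big)\\
&\ge\frac\rho4\,\mathrm{TV}(p',p'')^2>\frac\rho{16}.
\end{aligned}
$$

Thus Step 2 contributes at most $16W\ln N$ over all scales together. The bound on $J$ follows from $\rho_j\ge\Lambda/N$. □

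It matters here that $M$ is not reset between scales. One entropy budget pays for all of them, which saves a second logarithmic factor.

### 4.3 Routing of the parcels

**Proof of Proposition 6:** We execute the pairing in $256$ rounds. Each round handles a new fraction $1/256$ of every paired bay. We call this part of its content a *parcel*. All other goods in the blocks are called *filler* during this round.

*Trajectories.* Consider two paired parcels of scale $\rho$, in blocks $a$ and $b$. Let $j(\rho)$ be the last index of scale $\rho$, and write $M=M^{j(\rho)}$. By the stopping rule of Step 2, the vector $(\min\{M_{az},M_{bz}\})_z$ has sum at least $1/2$. Normalize it to a probability vector $\mu$. Then $\mu\le2M_a$ and $\mu\le2M_b$.

For the parcel in block $a$, define a random sequence of blocks $Z_J,Z_{J-1},\dots,Z_0$. Set $Z_j=a$ for $j\ge j(\rho)$. For $j\le j(\rho)$, draw $Z_{j-1}$ from row $Z_j$ of $A_{U_j}$. The law of $Z_0$ is $M_a$.

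Now multiply the probability of each trajectory ending at $z$ by $g(z)=\mu_z/M_{az}\le2$, with $g(z)=0$ if $M_{az}=0$. The result is a probability distribution on trajectories under which $Z_0$ has law $\mu$. Split the parcel among the trajectories according to this distribution. Do the same for its partner, starting from $b$. At index $0$, the two parcels have equal volumes in every block.

*Volumes.* Let $w^\rho$ be the row vector equal to $w$ on the $\rho$-light blocks and to zero elsewhere. By Proposition 7(i), the initial volumes of the parcels of scale $\rho$ in the blocks are bounded by the vector $w^\rho/(32\rho)$.

For $j\le j(\rho)$, the set $U_j$ consists of $\rho$-light blocks, so $w^\rho A_{U_j}=w^\rho$. Before the reweighting, the initial bound therefore persists at all indices. The reweighting at most doubles it. Hence, at every index,

$$\text{the volume of the parcels of scale }\rho\text{ in block }z\ \le\ \frac{w^\rho_z}{16\rho}.\tag{4}$$

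Summing (4) over the powers of two $\rho\ge w_z$ shows that a block never holds more than $1/8$ of parcels.

*Forward pass.* For $j=J,\dots,1$, we move the parcels from their positions of index $j$ to those of index $j-1$. Only parcels of scale at least $\rho_j$ move, and only within $U_j$. By (4), their volume in $U_j$ is at most $w(U_j)/(8\rho_j)\le1/2$.

A block whose parcel volume increases gives up the same volume of filler. It has enough filler, since its new parcel volume is at most $1/8<\gamma$. This filler goes to the blocks whose parcel volume decreases, and its total volume is at most $1/2$. Within each block, the arriving goods take the places of the departing ones. Every stop thus keeps its volume, and the step is an exchange of cost at most $10\rho_j$.

*Interchange.* After the forward pass, paired parcels have equal volumes in each block $z$. Let them trade places within $z$, for all pairs at once. This is one exchange, of volume at most $1/8$ and cost at most $2\ell_z$. When it has been done in all blocks, the state is the one reached by the forward pass, except that every parcel has been replaced by its partner.

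*Backward pass.* Undo the exchanges of the forward pass in reverse order, using each parcel in the role of its partner. This leads to the initial state with every parcel replaced by its partner. All filler is back where it was.

A round costs at most $20\sum_j\rho_j+2c(H)$, which is $O(\Lambda\log N)$ by Proposition 8. □

## 5 The algorithm

**Proof of Theorem 1:** Add the dummy goods and deliver the integer parts of the cycles as in Section 3.1. Compute the four pairings of Proposition 5. Turn each of them into exchanges by Proposition 6, and apply Proposition 4 to the concatenated sequence. Since $\Lambda=O(\tau+\Phi)$, the total cost is

$$O\big((\tau+\Phi)\log(2+R)\big),$$

and (2) gives the stated bound.

Shortcut the intermediate visits to the depot, at which the vehicle is empty. Merge consecutive operations at the same stop, and delete the dummy goods. Let the vehicle drive without waiting, from time $0$ at its first stop to time $T$ at its last. The flow on each waiting arc of $u$ is then the stock left at $u$, which is at most $m_u$. The solution is therefore feasible for every $e\ge m$. The comparisons with the optimum follow from

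$$\mathrm{OPT}_f(e)\ge\mathrm{OPT}_f(\infty)\ge\max\{\tau,\Phi\}.$$

It remains to check the running time. The numbers of bays, blocks and exchanges are polynomial, since $N\le n^3$. The weights solve the rational linear system (3). The matrices $M^j$ are products of polynomially many matrices with entries of polynomial size, and the test in Step 2 is rational.

Trajectories need not be listed. For $j\le j(\rho)$, the fraction of a parcel that goes from block $z$ to block $z'$ in step $j$ is

$$\Pr[Z_j=z]\;(A_{U_j})_{zz'}\;(M^{j-1}g)_{z'},$$

where the probability is taken before the reweighting and $M^0$ is the identity. The filler to be moved and the places to be used within blocks can be chosen greedily. This needs only additions, subtractions and comparisons, so it creates no new denominators. Finally, the content of each bay is treated as a mixture of demands in fixed proportions. All numbers thus have polynomial size. □

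## 6 Concluding remarks

For symmetric metric costs and no time limit, we have determined the worst-case price of the smallest natural storage limits in the SPDPR. It is $\Theta(\log n)$ for fleets of bounded size. Multiplying the limits by a constant does not change this order, while dropping symmetry can make the price polynomial. The algorithm splits goods very finely and its constants have not been optimized, so it should be read as a worst-case guarantee and not as a practical heuristic.

Several questions remain open. If every stop has $s$ extra vehicle loads of room and there is one vehicle, the worst ratio lies between $\Omega(\log n/\log(s+2))$ and $O(\log n)$, and we do not know whether the lower bound is tight when $s$ grows. We also do not know the worst ratio for Euclidean costs, or the correct exponent for asymmetric costs. Finally, our proof uses the divisibility of the goods, and it would be interesting to know whether Theorem 1 holds for indivisible unit objects.

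## References and Notes

1 Aggarwal, A. and Vitter, J.S. (1988) 'The input/output complexity of sorting and related problems', *Communications of the ACM*, Vol. 31, pp.1116–1127.

2 Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993) 'On sparse spanners of weighted graphs', *Discrete and Computational Geometry*, Vol. 9, pp.81–100.

3 Arora, S. (1998) 'Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems', *Journal of the ACM*, Vol. 45, pp.753–782.

4 Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015) 'Disorder, entropy and harmonic functions', *Annals of Probability*, Vol. 43, pp.2332–2373.

5 Buhrman, H., Cleve, R., Koucký, M., Loff, B. and Speelman, F. (2014) 'Computing with a full memory: catalytic space', *Proceedings of STOC*, pp.857–866.

6 Charikar, M. and Raghavachari, B. (1998) 'The finite capacity dial-a-ride problem', *Proceedings of FOCS*, pp.458–467.

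7 Cover, T.M. and Thomas, J.A. (2006) *Elements of Information Theory*, 2nd edition, Wiley.

8 Dénes, J. (1959) 'The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs', *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, Vol. 4, pp.63–71.

9 Fakcharoenphol, J., Rao, S. and Talwar, K. (2004) 'A tight bound on approximating arbitrary metrics by tree metrics', *Journal of Computer and System Sciences*, Vol. 69, pp.485–497.

10 Floyd, R.W. (1972) 'Permuting information in idealized two-level storage', in *Complexity of Computer Computations*, Plenum, pp.105–109.

11 Gørtz, I.L. (2006) 'Hardness of preemptive finite capacity dial-a-ride', *Proceedings of APPROX*, pp.200–211.

12 Gupta, A., Hajiaghayi, M., Nagarajan, V. and Ravi, R. (2010) 'Dial a ride from k-forest', *ACM Transactions on Algorithms*, Vol. 6, No. 2.

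13 Kerivin, H.L.M., Lacroix, M., Mahjoub, A.R. and Quilliot, A. (2008) 'The splittable pickup and delivery problem with reloads', *European Journal of Industrial Engineering*, Vol. 2, No. 2.

14 Khandekar, R., Khot, S., Orecchia, L. and Vishnoi, N.K. (2007) 'On a cut-matching game for the sparsest cut problem', Technical Report UCB/EECS-2007-177, University of California, Berkeley.

15 Krumke, S.O., Räbiger, D. and Schrader, R. (2006) 'Semi-preemptive routing on trees', Technical Report zaik2006-511, Universität zu Köln.

16 Zhao, J. and Xiao, M. (2026) 'Approximation and inapproximability of non-preemptive dial-a-ride', arXiv:2610.30021.
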